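# Finite-Width Approximation of the Mean Field Limit of Multilayer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many neurons per layer does it take to reproduce a multilayer neural network in its mean field limit? Sampling $n$ neurons per layer gives an error of order $n^{-1/2}$. We consider ReLU networks on $[0,1]^d$ with square-integrable weights. At every depth, we show that a network of the same depth, width $n$ and comparable weight norms attains the error $n^{-1/2-3/(2d)}$ in $L^2$, and also uniformly up to a logarithmic factor. When $d\ge4$ and the number of hidden layers is between $2$ and $d+1$, we prove that this exponent is optimal among norm-bounded networks of the same depth. The lower bound holds as soon as the first layer has at most $n$ neurons, however wide the other layers are.

## 1 Introduction

Nguyen [Ngu19] proposed that a suitably scaled multilayer network is described, as its widths grow, by a system of nested integrals that does not involve the numbers of neurons. This *mean field (MF) limit* is now rigorously established [NP20]. Its relevance to finite networks depends on a quantitative question: how wide must a network be to do what its limit does?

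The statics of [Ngu19, Appendix B] answer this by sampling neurons independently, at the Monte Carlo rate $n^{-1/2}$. For two-layers ReLU networks on $\mathbb R^d$ the true rate is faster, and finding it is the classical problem of approximating zonoids by zonotopes. In this work we determine the corresponding exponent for multilayer ReLU networks. The upper bound holds in all dimensions and at all depths. The matching lower bound holds for $d\ge4$ and $2\le L\le d+1$ hidden layers, against norm-bounded networks of the same depth.

### 1.1 Notations, definitions and conventions

We write $X=[0,1]^d$, $\tilde x=(x,1)$, $\sigma(t)=\max(t,0)$, and
$$\alpha=\frac12+\frac3{2d}.$$
The Euclidean norm is $|\cdot|$, the Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_{\rm F}$, and $B_t\subset\mathbb R^d$ is the closed ball of radius $t$ about $0$. For $m\le d$ we identify $\mathbb R^m$ with the span of the coordinate vectors $e_1,\dots,e_m$. The constants $c,C>0$ depend only on $d$ and the number $L$ of hidden layers. Unless numbered, they may change between occurrences.

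### 1.2 A motivating example: two-layers neural networks

A two-layers MF network is a function
$$f(x)=\int\sigma(\langle w,\tilde x\rangle)\,\mu({\rm d}w),\tag{1}$$
where $\mu$ is a finite signed measure on the unit ball of $\mathbb R^{d+1}$. With $n$ neurons one can approximate $f$ uniformly at the rate $n^{-\alpha}$ [Mat96, Bac17a, Sie23], and this exponent is optimal [BLM89, SX24].

The lower bound has a simple explanation. Specifying $f$ to accuracy $\epsilon$ takes about $\epsilon^{-1/\alpha}$ bits, while $n$ neurons have only $O(n)$ parameters. The upper bound uses the fact that each neuron is a hyperplane in $\mathbb R^d$.

### 1.3 Contributions

Neither argument carries over to more layers.

- A neuron beyond the first layer ranges over an infinite-dimensional family. Moreover, the neurons retained in one layer must serve all neurons of the next layer at once.
- A network of width $n$ has about $n^2$ parameters, so counting them loses a factor of two in the exponent. The network may also compute the target by a route unrelated to the target's own layers.

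Our treatment of both issues rests on a convex function attached to each neuron, which dominates its second differences. We call it the neuron's *control*.

- For the upper bound, the average control of a layer yields a subspace of dimension $O(k^d)$ that contains the layer's activations up to an error $k^{-3/2}$. Only the remainder needs to be sampled (Theorem 1).
- For the lower bound, the target stores random information in the positions of many small corners. A corner is designed so that any norm-bounded network reproducing it must already bend there by its second layer. The information must therefore pass through the first layer, which has only $O(n)$ parameters (Theorem 2).

### 1.4 Outline

Section 2 gives the setting and the results. Section 3 proves the upper bound. Section 4 proves the lower bound for three-layers networks, and reduces the general case to one proposition. That proposition is proved in Section 5.

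### 1.5 Related works

Rigorous MF limits of multilayer training are given in [AOY19, SS19, NP20]. Under independent sampling of neurons, the fluctuations have order $n^{-1/2}$ [PN21]. For the statics, [MMN18] bounds the two-layers gap in squared loss by $O(1/n)$, and [Ngu19] obtains $\sum_\ell n_\ell^{-1/2}$ for multilayer networks under boundedness assumptions.

The function spaces of infinitely wide multilayer networks are studied in [EW20, Che24, OP26, NN26]. The closest result to ours is Chen's $L^2$ rate $n^{-1/2}$ for the class considered here [Che24]. Suzuki [Suz18], building on [Bac17b], obtains faster rates under assumptions on the spectral decay of the layer kernels. We need no such assumption. Norm-based separations between one hidden layer and more appear in [POW+24, DS26], and a width-based depth hierarchy in growing dimension appears in [Saf26]. We are not aware of an earlier sharp width exponent in fixed dimension for MF networks with two or more hidden layers.

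Several of our tools are borrowed. ReLU networks are known to be differences of convex functions [ZNL18]. The partition in Lemma 5 is the device of Dudley and Bronshtein–Ivanov [Dud74, BI75]. The sampling in Lemma 6 combines leverage-score least squares [Bac17b, CM17] with control variates [PS19].

## 2 Finite-width approximation in multilayer fully-connected networks

### 2.1 Setting

**Forward pass.** An *MF network* with $L$ hidden layers consists of probability spaces $(\Omega_\ell,\rho_\ell)$, $1\le\ell\le L$, and weights
$$w_1\in L^2(\rho_1;\mathbb R^{d+1}),\qquad w_\ell\in L^2(\rho_\ell\times\rho_{\ell-1}),\qquad\beta\in L^2(\rho_L).$$
It computes $f(x)=\int\beta(\omega)\sigma(H_L(\omega;x))\rho_L({\rm d}\omega)$, where
$$H_1(\omega;x)=\langle w_1(\omega),\tilde x\rangle,\qquad H_\ell(\omega;x)=\int w_\ell(\omega,\omega')\,\sigma(H_{\ell-1}(\omega';x))\,\rho_{\ell-1}({\rm d}\omega').$$
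This is the forward pass of [Ngu19], with neurons labelled as in [NP20]. Biases in later layers can be supplied by constant neurons. The *size* of the network is the largest of the $L^2$ norms of $w_1,\dots,w_L,\beta$.

**Finite networks.** A network with widths $n_1,\dots,n_L$ is the case in which $\rho_\ell$ is uniform on $n_\ell$ points. By homogeneity of $\sigma$, the square roots of the masses can be absorbed into the weights. This gives the equivalent form
$$g(x)=A_{L+1}\,\sigma(A_L\,\sigma(\cdots\sigma(A_1\tilde x))),\qquad\text{size}=\max_\ell\|A_\ell\|_{\rm F}.\tag{2}$$

**Path norm.** A finite network has *path norm at most $R$* if it can be written, with the same widths, as
$$h_{1,j}=\langle w_j,\tilde x\rangle,\qquad h_{\ell,j}=\sum_ic_{\ell,ji}\,\sigma(h_{\ell-1,i}),\qquad g=\sum_jc_j\,\sigma(h_{L,j}),\tag{3}$$
where $|w_j|\le1$, $\sum_i|c_{\ell,ji}|\le1$ and $\sum_j|c_j|\le R$.

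If (2) has size at most $1$, we obtain (3) with $R=1$ by normalizing the rows of $A_1,\dots,A_L$ and applying the Cauchy–Schwarz inequality. Hence size at most $R$ implies path norm at most $R^{L+1}$.

### 2.2 Main results

**Theorem 1.** *Let $d,L\ge1$, let $f$ be an MF network with $L$ hidden layers and size at most $1$, and let $n_1,\dots,n_L\ge2$.*

*(a) There is a network $g$ with these widths and size at most $10$ such that*
$$\sup_X|f-g|\le C\sum_{\ell=1}^L\Big(\frac{\log n_\ell}{n_\ell}\Big)^{\alpha}.$$

*(b) For every probability measure $P$ on $X$, there is such a network with $\|f-g\|_{L^2(P)}\le C\sum_\ell n_\ell^{-\alpha}$.*

**Theorem 2.** *Let $d\ge4$ and $2\le L\le d+1$. For all $n\ge3$ and $R\ge2$ there is an MF network $f$ with $L$ hidden layers, all of whose weights are bounded by $1$, such that*
$$\|f-g\|_{L^1(X)}\ge n^{-\alpha}(R\log n)^{-C}$$
*for every finite network $g$ with $L$ hidden layers, path norm at most $R$ and $n_1\le n$. The widths $n_2,\dots,n_L$ are arbitrary.*

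The two theorems give the rate in the statics for the squared loss. Consider data with $x\in X$ and $\mathbb Ey^2<\infty$, such that $\mathbb E[y|x]$ is an MF network with $L$ hidden layers and size at most $1$. Let ${\rm Gap}(n,R)$ be the supremum, over such data, of
$$\inf_g\mathbb E(y-g(x))^2-\inf_f\mathbb E(y-f(x))^2.$$
Here $f$ ranges over MF networks, and $g$ over networks with all widths $n$ and size at most $R$. Both have $L$ hidden layers.

**Corollary 3.** *If $d\ge4$, $2\le L\le d+1$, $n\ge3$ and $R\ge10$, then*
$$n^{-1-3/d}(R\log n)^{-C}\le{\rm Gap}(n,R)\le Cn^{-1-3/d}.$$

*Proof.* The difference of the infima is $\inf_g\mathbb E(g(x)-\mathbb E[y|x])^2$. Apply Theorem 1(b), and Theorem 2 with $x$ uniform on $X$. ∎

### 2.3 Discussions

**The role of depth.** Theorem 2 fails if $g$ has one more layer. Its first layer can then copy $\tilde x$ with $d+1$ neurons, and the remaining layers can approximate $f$ arbitrarily well with bounded path norm. The proof must therefore use every one of the $L$ layers.

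**The role of the norm.** The lower bound is polynomial in $R$. Improving on the exponent $\alpha$ thus requires a norm that grows as a power of $n$.

**What is not proved.** The results concern the best finite network, and make no claim that SGD finds it. We do not determine the exponent for $d\le3$, for $L>d+1$, or for approximating networks that are deeper or have unrestricted norm. The logarithmic factors, and the sharp requirement on each later layer taken separately, also remain open.

## 3 From the mean field limit to a finite network

We use three standard facts.

- **Bernstein's inequality** [Pin94]. Let $Y_1,\dots,Y_N$ be i.i.d. in a Hilbert space, with $|Y_1|\le b$ and $\mathbb E|Y_1|^2\le s^2$. With probability at least $1-2e^{-t}$, their average is within $C(s\sqrt{t/N}+bt/N)$ of $\mathbb EY_1$.
- **The matrix Chernoff bound** [Tro12]. Take $N$ i.i.d. positive semidefinite $m\times m$ matrices with identity mean and norm at most $2m$. Their average has spectrum in $[1/2,2]$ with probability at least $1-2me^{-cN/m}$.
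- **Sparsification** [BSS12]. Let $\pi$ be a measure on a finite set and $V\subset L^2(\pi)$ a subspace of dimension $m$. There is a measure on at most $Cm$ points whose squared $L^2$ norm agrees on $V$ with that of $\pi$ within a factor $2$.

### 3.1 Convex controls

For a network in the form (3), define functions on $\mathbb R^d$ by
$$u_{1,j}=0,\qquad v_{\ell,j}=|h_{\ell,j}|+2u_{\ell,j},\qquad u_{\ell+1,j}=\sum_i|c_{\ell+1,ji}|\,v_{\ell,i}.\tag{4}$$

**Lemma 4.** *For every neuron, the functions $u\pm h$, $v-u$ and $v\pm\sigma(h)$ are convex and $C$-Lipschitz.*

*Proof.* Suppose $u\pm h$ are convex, as they are in the first layer. Then so are $u$ and $v-u=\max(u+h,u-h)$. Hence so are
$$v+\sigma(h)=\tfrac32(v-u)+\tfrac12(u+h),\qquad v-\sigma(h)=\tfrac12(v-u)+\tfrac12(u-h)+u.$$
In the next layer, $u\pm h$ are nonnegative combinations of the functions $v\pm\sigma(h)$, which closes the induction. Each $h$ is $1$-Lipschitz, and so $v_{\ell,j}$ is $(2^\ell-1)$-Lipschitz. ∎

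Fix a layer and a probability vector $\pi$ on its neurons. Write $\varphi_j=\sigma(h_j)$, and regard $\Phi(x)=(\varphi_j(x))_j$ as an element of $L^2(\pi)$, whose norm we denote by $\|\cdot\|$.

**Lemma 5.** *For every $k\ge1$ there is a subspace $V\subset L^2(\pi)$, containing the constants and of dimension at most $Ck^d$, with the following property. For each $x\in X$ there is $\zeta(x)$ with $\Phi(x)-\zeta(x)\in V$ and*
$$\max_j|\zeta_j(x)|\le C/k,\qquad\|\zeta(x)\|^2\le Ck^{-3}.$$

*Proof.* Write $\varphi_j=v_j^+-v_j^-$, where $v_j^\pm=(v_j\pm\varphi_j)/2$ are convex. Let $\partial v_j^\pm$ be the subgradients of least norm, and set
$$q_j=\partial v_j^++\partial v_j^-,\qquad\Theta(x)=x+\sum_j\pi_jq_j(x).$$
The set $\Theta(X)$ lies in a ball of radius $C$. Split it into at most $Ck^d$ Borel pieces of diameter at most $1/k$, and choose one point of $X$ in the preimage of each piece.

Given $x$, let $z$ be the point chosen for its piece. Then
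$$|x-z|^2+\sum_j\pi_j\langle q_j(x)-q_j(z),x-z\rangle=\langle\Theta(x)-\Theta(z),x-z\rangle\le|x-z|/k.$$
All terms on the left are nonnegative. Hence $|x-z|\le1/k$, and the sum is at most $k^{-2}$. Set
$$\zeta_j(x)=\varphi_j(x)-\varphi_j(z)-\langle\partial v_j^+(z)-\partial v_j^-(z),x-z\rangle.$$
By convexity, $|\zeta_j(x)|\le\langle q_j(x)-q_j(z),x-z\rangle$. So $|\zeta_j(x)|\le C/k$ and $\sum_j\pi_j|\zeta_j(x)|\le k^{-2}$, which together give the $L^2$ bound. Finally, $\Phi(x)-\zeta(x)$ lies in the span of $d+1$ vectors that depend only on $z$. ∎

### 3.2 Thinning one layer

**Lemma 6.** *Let $\phi(x)$ be either $\tilde x$ or the activation vector of a hidden layer before the last in a network (2) of size at most $1$. Let $F=B\sigma(A\phi)$ with $\|A\|_{\rm F},\|B\|_{\rm F}\le1$, and let $n\ge2$. There is $\hat F=\hat B\sigma(\hat A\phi)$, where $\hat A$ has $n$ rows, such that $\|\hat A\|_{\rm F}\le2$, $\|\hat B\|_{\rm F}\le5$ and*
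$$\sup_X|F-\hat F|\le C(\log n/n)^\alpha.$$
*Given $P$, one can instead arrange that $\int|F-\hat F|^2{\rm d}P\le Cn^{-2\alpha}$.*

*Proof.* We may assume that $n$ is large, since otherwise $\hat F=0$ suffices. Put $N=\lfloor n/2\rfloor$. Let $\bar a_j$ be the normalized nonzero rows of $A$, and let $\varphi_j=\sigma(\langle\bar a_j,\phi\rangle)$. By the Cauchy–Schwarz inequality,
$$F=\mathcal B\Phi,\qquad\mathcal By=\sum_j\pi_jy_jb_j,$$
for a probability vector $\pi$ and vectors $b_j$ with $|b_j|\le1$. As an operator on $L^2(\pi)$, $\mathcal B$ has $\|\mathcal B\|_{\rm F}\le1$.

Apply Lemma 5 with $k^d=cN/\log N$ and $c$ small, and let $m=\dim V$. Put
$$\lambda_j=\max\{y_j^2:y\in V,\ \|y\|=1\},\qquad\gamma_j=\frac2{1+\lambda_j/m}.$$
Since $\sum_j\pi_j\lambda_j=m$, the numbers $\pi_j/\gamma_j$ form a probability vector. Also $\gamma_j\le2$ and $\gamma_j\lambda_j\le2m$.

Draw two independent samples $I,J$ of $N$ indices each from this probability vector. Let $R_Iy=(\sqrt{\gamma_j/N}\,y_j)_{j\in I}$, and define $R_J$ likewise. Let $X_0\subset X$ be a grid of mesh $N^{-2}$.

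**Step 1: least squares on the first sample.** By the matrix Chernoff bound, with high probability
$$\tfrac12\|y\|^2\le|R_Iy|^2,\ |R_Jy|^2\le2\|y\|^2\qquad(y\in V).\tag{5}$$
The variables $\gamma_j\zeta_j(x)^2$ are at most $Ck^{-2}$ and have mean at most $Ck^{-3}$. Since $\log N/N\le C/k$, Bernstein's inequality gives $|R_I\zeta(x)|^2\le Ck^{-3}$ for all $x\in X_0$, with high probability. Fix an $I$ with these properties.

Let $\Pi y$ be the minimizer of $|R_I(y-y')|$ over $y'\in V$. Then $\Pi$ fixes $V$, and $\Pi=KR_I$ for an operator $K$ into $V$ of norm at most $\sqrt2$. The remainder $\zeta'=\Phi-\Pi\Phi=\zeta-\Pi\zeta$ therefore satisfies, on $X_0$,
$$\|\zeta'\|\le Ck^{-3/2},\qquad\gamma_j|\zeta'_j|\le C/k+C\gamma_j\sqrt{\lambda_j}\,k^{-3/2}\le Ck^{(d-3)/2}.$$

**Step 2: sampling the remainder.** Let $B_J$ be the matrix with columns $\sqrt{\gamma_j/N}\,b_j$, $j\in J$, so that $\mathbb E[B_JR_J]=\mathcal B$. Define
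$$\hat F=\mathcal B\Pi\Phi+B_JR_J\zeta'=(\mathcal B-B_JR_J)K\,R_I\Phi+B_J\,R_J\Phi.$$
Then $\hat F-F=(B_JR_J-\mathcal B)\zeta'$. By Bernstein's inequality, with high probability, on all of $X_0$,
$$|\hat F-F|\le Ck^{-3/2}\sqrt{\frac{\log N}N}+Ck^{(d-3)/2}\,\frac{\log N}N\le C\Big(\frac{\log N}N\Big)^\alpha.$$

**Step 3: the norms.** We have $(R_I\Phi,R_J\Phi)=\sigma(\hat A\phi)$, where $\hat A$ has the rows $\sqrt{\gamma_j/N}\,\bar a_j$ for $j$ in $I$ and in $J$. We add a zero row if $n$ is odd. Thus $\|\hat A\|_{\rm F}\le2$.

Since $\|B_J\|_{\rm F}\le\sqrt2$, (5) shows that $\mathcal B-B_JR_J$ has Frobenius norm at most $3$ on $V$. Hence $\|\hat B\|_{\rm F}^2\le18+2<25$. In particular $F$ and $\hat F$ are $10$-Lipschitz. As $\alpha\le2$, the error bound extends from $X_0$ to $X$.

**Step 4: the $L^2(P)$ version.** Now take $k^d=cN$. Obtain $R_I$ by sparsification of the span of $V$ and the vector $(\|\zeta_j\|_{L^2(P)})_j$. This uses at most $N$ indices, of total mass at most $2$ because $V$ contains the constants. It gives (5) for $R_I$ and $\int|R_I\zeta|^2{\rm d}P\le Ck^{-3}$. Hence $\int\|\zeta'\|^2{\rm d}P\le Ck^{-3}$.

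Draw $J$ from $\pi$, with $\gamma_j=1$. Then
$$\mathbb E\int|\hat F-F|^2{\rm d}P\le Ck^{-3}/N,\qquad\mathbb E\,\|(\mathcal B-B_JR_J)|_V\|_{\rm F}^2\le m/N\le1.$$
By Markov's inequality, some $J$ satisfies both bounds up to a factor $9$. The norm estimates of Step 3 then apply. ∎

### 3.3 Proof of Theorem 1

Replace the weights of $f$ by their conditional expectations on finite partitions of the spaces $\Omega_\ell$. This does not increase the size. For suitable partitions it changes the weights arbitrarily little in $L^2$, and hence changes $f$ arbitrarily little on $X$. So we may assume that $f$ has the form (2).

We thin the layers in the order $\ell=L,\dots,1$. When layer $\ell$ is reached, $A_1,\dots,A_\ell$ are unchanged, and the next matrix $B$ has norm at most $2$. Lemma 6, applied to $B/2$, replaces $(B,A_\ell)$ by matrices of norms at most $10$ and $2$, with $n_\ell$ neurons between them. The layers above are $10^L$-Lipschitz. Summing the $L$ errors proves both parts. ∎

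## 4 The lower bound in three-layers networks

This section is written for general $L$. The only step that depends on the depth is Proposition 7, which is immediate for three-layers networks ($L=2$).

### 4.1 Measuring corners

For $m\le d$, $z\in\mathbb R^d$ and $r>0$, let
$$\Delta_m(v;z,r)=\frac1r\sum_{i=1}^m\big(v(z+re_i)+v(z-re_i)-2v(z)\big).$$
This is linear in $v$ and vanishes on affine functions. For convex $v$ it is nonnegative and nondecreasing in $m$. We will use the following flatness property.

**(F)** *Suppose $u\pm h$ are convex. On the ball of radius $r/(2\sqrt d)$ about $z$ in $z+\mathbb R^m$, each of $u$ and $h$ is an affine function plus a function with Lipschitz constant at most $C\Delta_m(u;z,r)$.*

To see this, subtract from $u$ a supporting affine function at $z$. The result lies between $0$ and $r\Delta_m(u;z,r)$ at the points $z\pm re_i$, and hence on their convex hull. That hull contains the ball of radius $r/\sqrt d$ in $z+\mathbb R^m$, so convexity gives the Lipschitz bound on the ball of half this radius. For $h$, apply the same argument to $u+h$ and $u-h$, whose values of $\Delta_m$ sum to $2\Delta_m(u;z,r)$.

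Define the *mass* of a convex function by $\mathfrak m(v)=\Delta_d(v;0,16d)$. By (F), $v$ is affine on $B_4$ up to a $C\mathfrak m(v)$-Lipschitz function. Hence, for $r\le1$, $z\in B_2$ and $a$ uniform on $B_1$,
$$\Delta_d(v;z,r)\le C\mathfrak m(v),\qquad\mathbb E\,\Delta_d(v;a,r)\le Cr\,\mathfrak m(v).\tag{6}$$
The second bound holds because the integral of $v(t+r)+v(t-r)-2v(t)$ over an interval reduces to two boundary terms, each at most $r^2$ times the Lipschitz constant.

For a network (3), put $\pi_{L,j}=|c_j|$ and $\pi_{\ell-1,i}=\sum_j\pi_{\ell,j}|c_{\ell,ji}|$, so that $\sum_j\pi_{\ell,j}\le R$. The *control of layer $\ell$* is $U_\ell=\sum_j\pi_{\ell,j}v_{\ell,j}$. By Lemma 4 it is convex and $CR$-Lipschitz, and
$$\sum_j\pi_{\ell,j}u_{\ell,j}=U_{\ell-1},\qquad U_\ell-U_{\ell-1}\text{ is convex},\qquad U_L\pm g\text{ are convex}.\tag{7}$$

A *rescaling* replaces every function $F$ by $F^*(z)=\delta^{-2}F(x_0+\delta z)$. It preserves convexity and the relations (4) and (7).

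A *block* is a map each of whose coordinates has the form (1), with $\mu$ of total variation at most $C$.

**Proposition 7.** *Let $2\le L\le d+1$ and $S\ge2$. There is $\eta\in[S^{-C},1]$ such that, for every $r\in(0,1/2]$, there are $G:\mathbb R^d\to\mathbb R$ and $\theta\in[rS^{-C},1]$ with the following properties.*

*(i) For each $\lambda\in(0,1]$, the function $\lambda G(\cdot/\lambda)$ is a composition of $L-1$ blocks. In particular $G$ is $C$-Lipschitz.*

*(ii) Let $a\in B_1$. If a rescaled network with $L$ hidden layers satisfies $\mathfrak m(U_L^*)\le S$ and $|g^*-G(\cdot-a)|\le\theta$ on $B_2$, then*
$$\Delta_d(U_2^*;a,r)\ge\eta.$$

It is essential that $\eta$ does not depend on $r$.

*Proof for $L=2$.* Take $G(z)=|z_1|$, $\theta=r/4$ and $\eta=1$. Since $U_2^*-g^*$ is convex,
$$\Delta_d(U_2^*;a,r)\ge\Delta_1(g^*;a,r)\ge2-4\theta/r=1.\qquad∎$$

### 4.2 The target

Let $k$ be a large integer and $M=k^d$. Choose $\delta\asymp k^{-(d+3)/4}$ so that $1/(16\delta)$ is a multiple of $k$. Then $\delta^2\asymp M^{-\alpha}$, and $k\delta\to0$ as $k\to\infty$.

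Divide $X$ into $M$ cubes $Q=x_Q+k^{-1}[0,1]^d$. Fix a smooth function $\chi$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Let $T$ be the triangle wave of period $16$ with $T(t)=t$ for $|t|\le4$, applied coordinatewise. Given points $a_Q\in B_1$, set
$$\psi(x)=\sum_Qa_Q\,\chi(k(x-x_Q)),\qquad f(x)=\delta^2\,G\big(T(x/\delta)-\psi(x)\big).\tag{8}$$

**The target is an MF network.** We first check that $x\mapsto\delta^2T(x/\delta)-\delta^2\psi(x)$ is a block on $X$. Each coordinate of the first term is piecewise linear in one variable, with $O(1/\delta)$ changes of slope of size $2\delta$.

For the second term we use the embedding of [MSX24]: a function in the Sobolev space $H^{(d+3)/2}(\mathbb R^d)$ has the form (1) on $X$, with total variation at most $C$ times its Sobolev norm. We have $\|\psi\|_{H^s}\le Ck^s$ for integers $0\le s\le d+2$, and by interpolation for $s=(d+3)/2$. As $\delta^2k^{(d+3)/2}\le C$, the claim follows.

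By Proposition 7(i), $f$ is thus a composition of $L$ blocks. Append the constant coordinate $1$ to each block but the last. For block $\ell$, let $\rho_\ell$ be the normalized sum of the total variation measures of its coordinates, and let $b_\ell$ be the vector of their densities with respect to $\rho_\ell$. Then
$$w_1(\omega)=\omega,\qquad w_{\ell+1}(\omega,\omega')=\langle\omega,b_\ell(\omega')\rangle,\qquad\beta=b_L$$
define an MF network for $f$ with weights bounded by $C$. Dividing the weights by $C$ multiplies $f$ by a constant. So it suffices to prove the bound of Theorem 2 for (8).

**The target at small scale.** Let $\Xi=16\delta\,\mathbb Z^d\cap k^{-1}[1/3,2/3]^d$, so that $M|\Xi|\asymp\delta^{-d}$. For $\xi\in\Xi$, write $F^{Q,\xi}$ for the rescaling of $F$ at $x_0=x_Q+\xi$. For large $k$, the ball of radius $16d\delta$ about $x_0$ lies in the part of $Q$ where $\psi=a_Q$. Therefore
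$$f^{Q,\xi}=G(\cdot-a_Q)\quad\text{on }B_4.\tag{9}$$

### 4.3 A narrow first layer cannot locate the corners

If $n_1\le n$, every second-layer control $v_{2,j}$ belongs to the family
$$\mathcal V_n=\Big\{\Big|\sum_{i\le n}c_i\sigma(\langle w_i,\tilde x\rangle)\Big|+2\sum_{i\le n}|c_i|\,|\langle w_i,\tilde x\rangle|\ :\ \sum_i|c_i|\le1,\ |w_i|\le1\Big\}$$
of convex, $3$-Lipschitz functions. Put $\Lambda=\log M$. Note that $\alpha<1$, because $d\ge4$.

**Lemma 8.** *Let $n\le M$ and $1/M\le r\le1/2$. The points $a_Q$ can be chosen so that, for all $\xi\in\Xi$ and $v\in\mathcal V_n$,*
$$\sum_Q\Delta_d(v^{Q,\xi};a_Q,r)\le Cr\sum_Q\big(1+\mathfrak m(v^{Q,\xi})\big)+Cr^{-2}\Lambda^3n^{1-\alpha}M^\alpha.$$

*Proof.* **Step 1: covering numbers.** Write $v=|h|+2u$ as in the definition. Both $h$ and $u/2$ are networks with one hidden layer, at most $2n$ neurons and, after balancing the two layers, size at most $1$.

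Let $M^{-C}\le\epsilon\le1$. By Theorem 1(a), each of these two networks is within $\epsilon$ of a network of size at most $10$ with $C\Lambda\epsilon^{-1/\alpha}$ neurons. Discretize the parameters of whichever representation is smaller. This shows that $\mathcal V_n$ contains an $\epsilon$-net $\mathcal N$ for the uniform norm on $X$ with
$$\log|\mathcal N|\le C\Lambda^2\min(n,\epsilon^{-1/\alpha})\le C\Lambda^2n^{1-\alpha}/\epsilon.\tag{10}$$

**Step 2: a union bound.** Take the $a_Q$ independent and uniform on $B_1$. Suppressing $\xi$, write
$$Y_Q(v)=\Delta_d(v^{Q,\xi};a_Q,r),\qquad\mu_Q(v)=1+\mathfrak m(v^{Q,\xi})\in[1,C/\delta].$$
For each power of two $p\in[1,C/\delta]$, let $\mathcal N_p$ be a net as in (10) with $\epsilon=cr^2p\delta^2$. We choose $c$ so that a perturbation of $v$ by $\epsilon$ changes $Y_Q$ by at most $rp$ and $\mu_Q$ by at most $p/4$.

For $v'\in\mathcal N_p$, let $\mathcal Q_p(v')=\{Q:p/2\le\mu_Q(v')\le3p\}$. By (6), the variables $Y_Q(v')$ with $Q\in\mathcal Q_p(v')$ are independent, lie in $[0,Cp]$, and have means at most $Crp$. By the Chernoff bound, with positive probability,
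$$\sum_{Q\in\mathcal Q_p(v')}Y_Q(v')\le Crp\,|\mathcal Q_p(v')|+Cp\,(\log|\mathcal N_p|+\Lambda)\tag{11}$$
holds simultaneously for all $\xi$, $p$ and $v'\in\mathcal N_p$. Fix such points $a_Q$. By (10) and $\delta^{-2}\asymp M^\alpha$, the last term of (11) is at most $Cr^{-2}\Lambda^2n^{1-\alpha}M^\alpha$.

**Step 3: summing over $p$.** Given $v\in\mathcal V_n$, let $v_p$ be a nearest element of $\mathcal N_p$. Each cube $Q$ has one $p$ with $p\le\mu_Q(v)<2p$. For that $p$ we have $Q\in\mathcal Q_p(v_p)$ and $Y_Q(v)\le Y_Q(v_p)+rp$.

Conversely, $Q\in\mathcal Q_p(v_p)$ implies $p\le4\mu_Q(v)$. Hence $\sum_pp\,|\mathcal Q_p(v_p)|\le8\sum_Q\mu_Q(v)$. Summing (11) over the $O(\Lambda)$ values of $p$ completes the proof. ∎

### 4.4 Proof of Theorem 2, given Proposition 7

The parameters are fixed in the order $S$, $\eta$, $r$, $(G,\theta)$, $\epsilon$, $k$, $(a_Q)$. Their values are specified below and depend only on $d,L,R,n$. Suppose that $g$ has path norm at most $R$ and $n_1\le n$, and that
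$$\|f-g\|_{L^1(X)}\le\epsilon\delta^2.$$

**Step 1: choosing $\xi$.** Let $E_{Q,\xi}=\int_{B_3}|g^{Q,\xi}-f^{Q,\xi}|$. The corresponding balls in $X$ are disjoint, so the average of $E_{Q,\xi}$ over all $(Q,\xi)$ is at most $C\epsilon$.

Along any coordinate line of the grid $16\delta\,\mathbb Z^d$, the second differences of $U_L$ with step $16d\delta$ are nonnegative and telescope to at most $CR\delta$. At most $C\delta^{1-d}$ such lines meet $X$. Hence the average of $\mathfrak m(U_L^{Q,\xi})$ is at most $CR$.

So there is $\xi$ with
$$\frac1M\sum_Q\Big(\frac{\mathfrak m(U_L^{Q,\xi})}R+\frac{E_{Q,\xi}}\epsilon\Big)\le C_1,\tag{12}$$
where $C_1\ge1$. Set $S=2C_1R$. At least half of the cubes satisfy both $\mathfrak m(U_L^{Q,\xi})\le S$ and $E_{Q,\xi}\le2C_1\epsilon$. Call these cubes good.

**Step 2: good cubes have corners in the second layer.** Let $Q$ be good. By (F), (7) and (9), the difference $g^{Q,\xi}-G(\cdot-a_Q)$ is affine on $B_4$ up to a $CS$-Lipschitz function. Compare its value at a point with its average over a ball of radius $t\le1$ about that point. This gives
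$$|g^{Q,\xi}-G(\cdot-a_Q)|\le CSt+C\epsilon t^{-d}\quad\text{on }B_2.$$
Take $t=c\theta/S$ and $\epsilon=c\theta t^d$, so that the right side is at most $\theta$. Proposition 7(ii) then gives
$$\sum_Q\Delta_d(U_2^{Q,\xi};a_Q,r)\ge\eta M/2.\tag{13}$$

**Step 3: the contradiction.** Suppose $M$ is large enough for Section 4.2 and Lemma 8 to apply, and that
$$\Lambda^3(n/M)^{1-\alpha}\le r^3.\tag{14}$$
Sum the bound of Lemma 8 over the controls $v_{2,j}$ with the weights $\pi_{2,j}$. By (7), $\mathfrak m(U_2^{Q,\xi})\le\mathfrak m(U_L^{Q,\xi})$. With (12) and (14), the left side of (13) is therefore at most $C_2rRM$, where $C_2\ge1$. This contradicts (13) for the choice $r=\eta/(4C_2R)$.

With these choices, $r$, $\theta$ and $\epsilon$ are all at least $R^{-C}$. Since $\alpha<1$, every requirement on $M$ is met by the smallest $d$-th power exceeding $n(R\log n)^{C_3}$, for a large constant $C_3$. We conclude that every admissible $g$ satisfies
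$$\|f-g\|_{L^1(X)}>\epsilon\delta^2\ge n^{-\alpha}(R\log n)^{-C}.\qquad∎$$

## 5 The lower bound in multilayer networks

It remains to prove Proposition 7 for $L\ge3$. Suppose a layer has corners all along a short twisted curve. A neuron with a nearly affine pre-activation bends only near a hyperplane, and a hyperplane is close to only a small part of the curve. So the pre-activations must themselves bend near the curve, which places a corner in the previous layer. Each repetition of this argument uses one layer and one coordinate.

### 5.1 The function $G$

Let $D=L-1\le d$. For scales $s_2,\dots,s_D\in(0,1]$, chosen below, define curves in $\mathbb R^m$ by
$$\Gamma_m(t)=\big(s_m\bar t^{\,m},\ \dots,\ s_m\bar t^{\,2},\ t\big),\qquad\bar t=\min(1,\max(0,t/s_m)).$$
Set
$$G_1(z)=|z_1|,\qquad G_m(z)=G_{m-1}(z-\Gamma_m(z_m)),\qquad G=G_D.$$

The function $t\mapsto s_m\bar t^{\,i}$ vanishes for $t\le0$. Its second derivative is a measure on $[0,s_m]$ of total variation $2i$, whatever the value of $s_m$. Hence $z\mapsto z-\Gamma_m(z_m)$ is a block, and $G$ is a composition of $D$ blocks. The function $\lambda G(\cdot/\lambda)$ has the same form with scales $\lambda s_m$. This proves (i).

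Given $a\in B_1$, define
$$\Sigma_D=\{a\},\qquad\Sigma_{m-1}=\{z+\Gamma_m(t):z\in\Sigma_m,\ 0\le t\le s_m\}.$$
We have $G_m(\Gamma_m(t)+y)=G_{m-1}(y)$ for $y\in\mathbb R^{m-1}$. By downward induction,
$$G(z+y-a)=G_m(y)\qquad(z\in\Sigma_m,\ y\in\mathbb R^m).\tag{15}$$

### 5.2 Descending one layer

**Lemma 9.** *Suppose $u\pm h$ are convex, and let $v=|h|+2u$. Let $2\le m\le D$, $s=s_m$ and $\tau\in(0,1]$. Let $Z=z+\Gamma_m(t)$ with $t$ uniform on $[0,s]$, and assume that $Z$ always lies in $B_2$. Then, for a constant $C_4\ge1$,*
$$\mathbb E\,\Delta_m(v;Z,\tau s)\le C_4\Big(\tau^{-1}\Delta_m(u;z,4ds)+\tau^{1/d}\,\mathfrak m(v)\Big).$$

*Proof.* We work inside $z+\mathbb R^m$ and put $\kappa=\Delta_m(u;z,4ds)$. The ball of radius $\tau s$ about $Z$ lies in the ball of radius $2\sqrt d\,s$ about $z$. By (F), on the latter ball both $u$ and $h$ are affine up to $C\kappa$-Lipschitz functions. Let $h_0$ be the affine part of $h$, normalized by $h_0(z)=h(z)$, and let $b\in\mathbb R^m$ be its gradient.

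If $|b|\le\kappa/\tau$, then $h$ is $C\kappa/\tau$-Lipschitz on that ball. So $\Delta_m(v;Z,\tau s)\le C\kappa/\tau$, and we are done.

Assume now that $|b|>\kappa/\tau$. If $h$ has no zero within distance $\tau s$ of $Z$, then $v=2u\pm h$ there with a fixed sign, and $\Delta_m(v;Z,\tau s)\le C\kappa$. Otherwise
$$|h_0(Z)|\le\tau s|b|+C\kappa s\le C\tau s|b|.\tag{16}$$
The function $h_0(Z)/s$ is a polynomial of degree at most $d$ in $t/s\in[0,1]$. Its nonconstant coefficients are the entries of $b$, so its maximum modulus on $[0,1]$ is at least $c|b|$. By the Remez inequality, this maximum is at most $(4/|E|)^d$ times the supremum over any measurable $E\subset[0,1]$. Hence (16) has probability at most $C\tau^{1/d}$. On this event we use the bound $\Delta_m(v;Z,\tau s)\le C\mathfrak m(v)$ from (6). ∎

### 5.3 Proof of Proposition 7

First define, for $m=2,\dots,D$,
$$\eta_1=1,\qquad\tau_m=\Big(\frac{\eta_{m-1}}{2C_4S}\Big)^d,\qquad\eta_m=\frac{\tau_m\eta_{m-1}}{2C_4},$$
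and let $\eta=\eta_D$. These numbers lie in $[S^{-C},1]$ and do not depend on $r$. Then define the scales, from $m=D$ downward:
$$r_D=r,\qquad s_m=\frac{r_m}{4d},\qquad r_{m-1}=\tau_ms_m,\qquad\theta=\frac{r_1}4.$$
Thus $\theta\ge rS^{-C}$. We have $|\Gamma_m(t)|\le r_m/4$ on $[0,s_m]$ and $r_{m-1}\le r_m/4$. So all the sets $\Sigma_m$ lie in $B_{3/2}$.

Under the hypotheses of (ii), we claim that for $1\le m\le D$,
$$\Delta_m(U^*_{L+1-m};z,r_m)\ge\eta_m\qquad\text{for all }z\in\Sigma_m.\tag{17}$$

For $m=1$, (15) shows that $G(\cdot-a)$ equals $|t|$ at the point $z+te_1$. Since $U_L^*-g^*$ is convex,
$$\Delta_1(U_L^*;z,r_1)\ge\Delta_1(g^*;z,r_1)\ge2-4\theta/r_1=1.$$

Suppose (17) holds for $m-1$. Let $z\in\Sigma_m$ and $\ell=L+2-m$. The random point $Z$ of Lemma 9 lies in $\Sigma_{m-1}$, so
$$\Delta_m(U_\ell^*;Z,r_{m-1})\ge\Delta_{m-1}(U_\ell^*;Z,r_{m-1})\ge\eta_{m-1}.$$
Apply Lemma 9 with $\tau=\tau_m$ to each rescaled neuron of layer $\ell$, and sum with the weights $\pi_{\ell,j}$. By (7), and since $\mathfrak m(U_\ell^*)\le\mathfrak m(U_L^*)\le S$, we obtain
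$$\eta_{m-1}\le C_4\tau_m^{-1}\Delta_m(U^*_{\ell-1};z,r_m)+C_4\tau_m^{1/d}S.$$
The last term equals $\eta_{m-1}/2$, which gives (17) for $m$.

At $m=D=L-1$, (17) reads $\Delta_D(U_2^*;a,r)\ge\eta$. Since $\Delta_d\ge\Delta_D$ on convex functions, this proves Proposition 7, and with it Theorem 2. ∎
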